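\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\amb}{\operatorname{amb}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{BCH Matrices over the Integers for\\ Non-adaptive Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many defective items the parity-check matrix of a binary $t$-error-correcting BCH code can identify when its rows are used as quantitative group tests. The sparse-graph scheme of Karimi \emph{et al.} reduces the test results modulo $2$, which limits this number to $t$. We keep the integer results. For fixed $t\ge2$ and growing length, we show that in almost every basis of the field the matrix identifies $k$ random defective items if and only if $k<t\phi(k)$, where $\phi(k)$ is the entropy of a binomial $(k,\frac12)$ variable. This is the information-theoretic limit. It gives four items for $t=2$, seven for $t=3$, and $(\frac12+o(1))t\log_2t$ for large $t$. We also show that \emph{every} parity-check matrix of the code identifies $\lfloor5t/4\rfloor$ random items. In the worst case, by contrast, a polynomial basis never handles $2t$ items, and it handles exactly $t$ when $t+1$ is a power of two. For $K$ defective items among $N$, sparse-graph schemes that read only parities and counts need $(1-o(1))K\log_2\frac NK$ tests. Our results lower the constant to $0.96$ in every basis, with decoding time nearly linear in $N$, and to $\cO(1/\log t)$ in almost every basis, with decoding time polynomial in $N$.
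\end{abstract}

\section{Introduction}
In Quantitative Group Testing (QGT), $K$ of $N$ items are defective, and a test on a group of items returns the number of defective items in that group. A \emph{non-adaptive} scheme fixes all of its tests before any result is seen. The aim is to find the defective items from few tests.

Karimi, Kazemi, Heidarzadeh, Narayanan, and Sprintson~\cite{KKHNS} gave a non-adaptive scheme with two components. A sparse bipartite graph distributes the items among right nodes. Each right node then tests its items according to the parity-check matrix of a binary $t$-error-correcting BCH code. The decoder reduces the results of a node modulo $2$ and treats them as a syndrome. It can therefore resolve a node that holds at most $t$ unidentified defective items. For fixed $t$ and growing length, there are too few syndromes to resolve even a typical set of $t+1$ items.

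The tests, however, return integers. We ask: \emph{how many defective items does the BCH matrix identify if the results are not reduced modulo $2$?} The question has a \emph{worst-case} form, in which all sets of a given size must be identified, and a \emph{probabilistic} form, in which a vanishing fraction may be missed. It also involves a choice that does not matter modulo $2$. The matrix is defined over $\F_{2^\nu}$, and a basis is needed to write it in binary. A change of basis preserves the code but can change the kernel of the matrix over the integers.

\subsection{Related Work and Applications}
The scheme of~\cite{KKHNS} uses $(t\,c(t)+o(1))K\log_2\frac NK$ tests, where $c(t)$ comes from a peeling threshold and $t\,c(t)\ge1.16$ for all tabulated $t$. Irregular graphs reduce the constant to $1.05$~\cite{KKHNS2}. Mashauri \emph{et al.}~\cite{MGL} use spatial coupling and also study designs with no BCH component. All of the BCH-based designs resolve $t$ items per node.

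With much larger groups, fewer tests suffice. For $K=N^\theta$, the optimal number is $(2+o(1))K\log\frac NK/\log K$~\cite{GHKL,FL}, and a polynomial-time scheme is known to come within a constant factor of it~\cite{HHMR}. We do not improve on those totals. Our subject is the BCH matrix itself and the designs built from it, whose groups contain $\cO(N/K)$ items.

\subsection{Connection with Codes for the Adder Channel}
The columns of a test matrix form a common codebook for users of the binary adder channel~\cite{CW}. BCH columns have long served this purpose~\cite{Lin,BPR,OP}, in each case through their sums modulo $2$. Random codebooks do better when there are many users. With independent uniform entries, $(1+o(1))k\log_2 n/\phi(k)$ rows identify a random set of $k$ out of $n$ columns~\cite{Mal}. Worst-case versions are given in~\cite{DR,Gu}. These arguments use the independence of the columns, whereas a BCH matrix is determined by $\cO(\log^2n)$ bits and its columns satisfy many algebraic relations.

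BCH \emph{codewords} have been used as columns of real sensing matrices~\cite{AM,CHJ}, but those are different matrices. To our knowledge, no guarantee beyond the designed radius was known for the integer sums of the parity-check matrix.

\subsection{Main Contributions}
Theorem~\ref{thm:generic} gives the exact probabilistic answer for almost every basis. Its proof classifies the competing sets by their linear relations with the true set. Rado's theorem then shows that the entropy lost to these relations is outweighed by their rarity.

Theorem~\ref{thm:every} uses no randomness in the matrix. It shows that every parity-check matrix of the code, including the one in~\cite{KKHNS}, identifies $\lfloor5t/4\rfloor$ random items. Its proof plays the minimum distance of the code against the Weil bound by means of an entropy inequality.

Theorem~\ref{thm:worst} shows that the worst-case answer depends on which parity-check matrix is used. Theorem~\ref{thm:graph} transfers the probabilistic results to the sparse-graph scheme.

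\section{Problem Setup and Notation}
Logarithms are to base $2$, and $\Ent$ denotes Shannon entropy. We write $\phi(k)$ for the entropy of the binomial $(k,\frac12)$ distribution and $\Poi(y)$ for a Poisson variable of mean $y$. The parameters $t$ and $k$ are fixed, and implied constants may depend on them.

A design with $m$ tests is a matrix $\mathbf A\in\{0,1\}^{m\times N}$. If $\mathbf x\in\{0,1\}^N$ marks the $K$ defective items, the decoder observes the integer vector $\mathbf A\mathbf x$. For the sparse-graph scheme we let $K\to\infty$ and $N/K\to\infty$, and we require exact recovery of $\mathbf x$ with probability tending to one.

\begin{definition}
A set of $k$ columns of a binary matrix $\bH$ is \emph{ambiguous} if another set of $k$ columns has the same integer sum. We write $\amb_k(\bH)$ for the fraction of $k$-sets that are ambiguous. The matrix is \emph{$k$-separable} over $\mathbb R$ if $\amb_k(\bH)=0$.
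\end{definition}

Only sets of equal size are compared, because one additional test reveals the size.

\section{Proposed Algorithm}
\subsection{BCH matrices over the integers}
Let $q=2^\nu$, $n=q-1$, $R=t\nu$, and $J=\{1,3,\dots,2t-1\}$. We always take $\nu$ large in terms of $t$. Let $\Tr:\F_q\to\F_2$ be the trace, and let $\mathcal P$ be the space of polynomials $\sum_{j\in J}a_jx^j$ over $\F_q$. The parity-check matrices of the primitive binary $t$-error-correcting BCH code are the $R\times n$ matrices
\begin{equation}\label{eq:pcm}
\bH=\big(\Tr f_c(x)\big)_{1\le c\le R,\ x\in\F_q^*},
\end{equation}
where $f_1,\dots,f_R$ is an $\F_2$-basis of $\mathcal P$. We identify a column with its index $x$.

We use two classical facts~\cite[Ch.~9]{MS}. The BCH bound says that any $2t$ columns are linearly independent over $\F_2$. The Weil--Carlitz--Uchiyama bound says that $|\sum_{x\in\F_q}(-1)^{\Tr f(x)}|\le(2t-2)\sqrt q$ for nonzero $f\in\mathcal P$. Hence, for $U$ uniform on $\F_q^*$,
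\begin{equation}\label{eq:weil}
\big|\E(-1)^{\Tr f(U)}\big|\le 2t/\sqrt q .
\end{equation}

The usual parity-check matrix is obtained by expanding $(x,x^3,\dots,x^{2t-1})$ in a basis $B$ of $\F_q$ over $\F_2$. We call it $\bH_t^B$. If $\beta_1,\dots,\beta_\nu$ is the dual basis of $B$, its rows are $\Tr(\beta_cx^j)$ for $1\le c\le\nu$ and $j\in J$. The example in~\cite{KKHNS} uses a \emph{polynomial basis} $\{1,\alpha,\dots,\alpha^{\nu-1}\}$.

\begin{example}
For $t=1$ and $\nu=3$, that example has
\[
\bH_1^B=\begin{bmatrix}0&0&1&0&1&1&1\\0&1&0&1&1&1&0\\1&0&0&1&0&1&1\end{bmatrix}.
\]
The pairs of columns $\{1,7\}$, $\{2,5\}$, and $\{4,6\}$ share a syndrome. Their integer sums are $(1,0,2)$, $(1,2,0)$, and $(1,2,2)$, and none of the three is ambiguous. The pairs $\{1,5\}$, $\{2,7\}$, and $\{3,4\}$ all have sum $(1,1,1)$ and are ambiguous.
\end{example}

\subsection{Encoding algorithm}
The encoder is that of~\cite{KKHNS}, with left degree $2$ and a graph from Gallager's ensemble~\cite{Gal}. Given $\lambda>0$, let
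\[
M_0=\lceil K/\lambda\rceil,\quad r=\lceil N/M_0\rceil,\quad \nu=\lceil\log(r+1)\rceil .
\]
Add non-defective dummy items to make $M_0r$ items in all, and put them in a uniformly random order. Independently, draw two uniform partitions of the items into $M_0$ groups of size $r$. We call the partitions \emph{layers} and the groups \emph{right nodes}.

At each right node, the $i$-th item receives the $i$-th column of $\bH$. The node performs the $R$ tests given by the rows of $\bH$ and one test on all of its items. The number of tests is
\begin{equation}\label{eq:tests}
m=2M_0(t\nu+1)=\Big(\frac{2t}{\lambda}+o(1)\Big)K\log\frac NK .
\end{equation}

\subsection{Decoding algorithm}
Fix $k\ge t$. As in~\cite{KKHNS}, the decoder works in rounds and subtracts each identified item from the results of both of its nodes. Only the rule at a node changes. Suppose that a node has $d\le k$ unidentified defective items. The decoder lists all $d$-sets of its columns whose integer sum equals the remaining results. If there is exactly one, it declares those items defective. The algorithm stops when no node makes progress.

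\begin{lemma}\label{lem:node}
This rule never declares a wrong item. It succeeds whenever the unidentified set is not ambiguous, and in particular whenever $d\le t$. It runs in time $r^{k-t}(\log r)^{\cO(1)}$.
\end{lemma}

All lemmas are proved in the appendix.

\section{Main Results}
For $t\ge2$, define
\[
k^\star(t)=\max\{k:\ k<t\phi(k)\}.
\]
Table~\ref{tab:k} lists the first values, and $k^\star(t)=(\frac12+o(1))t\log t$ as $t\to\infty$.

\begin{theorem}\label{thm:generic}
Fix $t\ge2$ and $k\ge1$, and let $\nu\to\infty$.

(a) If $k\le k^\star(t)$, there is $\delta>0$ such that $\amb_k(\bH_t^B)\le q^{-\delta}$ for all but a fraction $q^{-\delta}$ of the bases $B$.

(b) If $k>k^\star(t)$, then for every parity-check matrix \eqref{eq:pcm}, any decoder recovers a uniformly random $k$-set from its integer sum with probability $o(1)$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
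$t$&2&3&4\\\hline
$k^\star(t)$&4&7&11\\\hline
$t\phi(k^\star)$&4.06&7.34&11.10\\\hline
$t\phi(k^\star+1)$&4.40&7.63&11.35\\\hline
\end{tabular}
\caption{Random defective items identified in almost every basis.}\label{tab:k}
\end{table}

\begin{theorem}\label{thm:every}
Fix $t\ge4$ and let $k=\lfloor5t/4\rfloor$. There is $\delta>0$ such that, for all large $\nu$, every parity-check matrix \eqref{eq:pcm} satisfies $\amb_k(\bH)\le q^{-\delta}$.
\end{theorem}

\begin{theorem}\label{thm:worst}
(a) Let $w=\lfloor\log 2t\rfloor$ and $\nu\ge(2t)^{w+2}$. If $B$ is a polynomial basis, then $\bH_t^B$ is not $2^w$-separable over $\mathbb R$. In particular, it is not $2t$-separable, and it is not $(t+1)$-separable when $t+1$ is a power of two.

(b) There is an absolute constant $C$ with the following property. If $t\ge3$ and $k\le\frac t4(\log t-2\log\log t-C)$, then a fraction $1-o(1)$ of the matrices \eqref{eq:pcm} are $k$-separable over $\mathbb R$ as $\nu\to\infty$.
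\end{theorem}

For $k\ge2$, let
\begin{equation}\label{eq:ck}
\lambda_k=\inf_{y>0}\frac{y}{\Pr[\Poi(y)\ge k]},\qquad c(k)=\frac2{\lambda_k}.
\end{equation}
For $2\le k\le8$, this is the constant tabulated in~\cite{KKHNS}. The number $\lambda_k$ is the threshold for the $(k+1)$-core of a random graph~\cite{PSW}.

\begin{theorem}\label{thm:graph}
Fix $k\ge t\ge2$ and $\varepsilon>0$, and use parity-check matrices with $\amb_k(\bH)\to0$. For a suitable $\lambda$, the proposed algorithm recovers any given set of $K$ defective items with probability tending to one from at most
\[
(1+\varepsilon)\,t\,c(k)\,K\log\frac NK
\]
tests. The decoding time is $K(\frac NK)^{k-t}(\log\frac NK)^{\cO(1)}$ operations. One may take $k=\lfloor5t/4\rfloor$ in every basis and $k=k^\star(t)$ in almost every basis.
\end{theorem}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{lemma}\label{lem:phi}
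Let $t\ge2$. Then $t\phi(k)>k$ for $1\le k\le k^\star(t)$, and $t\phi(k)<k$ for $k>k^\star(t)$.
\end{lemma}

\emph{Part (a).} By Lemma~\ref{lem:phi},
\[
\sigma=\min_{1\le i\le k}\big(t\phi(i)-i\big)>0 .
\]
Choose $\beta_1,\dots,\beta_\nu$ independently and uniformly from $\F_q$. They form a basis with probability greater than $1/4$, and in that case their dual basis is uniformly distributed. Independently, choose $x=(x_1,\dots,x_k)$ uniformly from $\F_q^k$.

Let $V=\F_2^{k\times J}$ be the space of binary arrays with $k$ rows and with columns indexed by $J$. For $Z\in V$, let $S(Z)\in\mathbb Z^J$ be its vector of integer column sums. A \emph{competitor} of $x$ is a tuple $x'$ of $k$ distinct nonzero elements whose underlying set differs from that of $x$. Put
\[
Z_c=\big(\Tr(\beta_cx_i^j)\big)_{i,j},\qquad Z'_c=\big(\Tr(\beta_c(x'_i)^j)\big)_{i,j}.
\]
We say that $x'$ \emph{matches} $x$ if $S(Z_c)=S(Z'_c)$ for every $c$. This says that the two sets of columns have the same integer sum.

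The arrays $Z_c$ and $Z'_c$ need not be independent. To record their dependence, write $F_Q(x)=\sum_{i,j}Q_{ij}x_i^j$ for $Q\in V$, and define the subspace
\[
\Lambda(x,x')=\big\{Q\in V:\ F_Q(x)\in\operatorname{span}_{\F_2}\{(x'_i)^j\}_{i,j}\big\}.
\]
For a subspace $\Lambda\subseteq V$ and $Z\in V$, let $p_\Lambda(Z)$ be the fraction of arrays in the coset $Z+\Lambda^\perp$ whose column sums equal $S(Z)$. For uniform $Z$, set
\[
h_\Lambda=\E[-\log p_\Lambda(Z)]=\Ent\big(S(Z)\mid Z+\Lambda^\perp\big).
\]
The next lemma shows that $h_\Lambda$ can be small only if $\Lambda$ imposes many independent equations on $x$.

\begin{lemma}\label{lem:rado}
For each subspace $\Lambda\subseteq V$ there are a set $I_0\subseteq\{1,\dots,k\}$, of size $\rho=\rho(\Lambda)$, and arrays $Q^a\in\Lambda$ for $a\in I_0$, such that:

(i) $G_\Lambda(x)=\det(\partial F_{Q^a}/\partial x_i)_{a,i\in I_0}$ is a nonzero polynomial (equal to $1$ if $I_0$ is empty);

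(ii) if $\rho<k$, then $h_\Lambda\ge k-\rho+\sigma$.
\end{lemma}

Call $x$ \emph{generic} if $F_Q(x)\ne0$ for every nonzero $Q\in V$ and $G_\Lambda(x)\ne0$ for every $\Lambda$. These conditions involve $\cO(1)$ nonzero polynomials of bounded degree, so $x$ is generic with probability $1-\cO(1/q)$. For generic $x$, the $kt$ elements $x_i^j$ are linearly independent over $\F_2$. Thus the $x_i$ are distinct and nonzero, and $Z_1,\dots,Z_\nu$ are independent and uniform on $V$.

Let $T$ be the event that
\begin{equation}\label{eq:typ}
\prod_{c=1}^\nu p_\Lambda(Z_c)\le q^{-h_\Lambda+\sigma/2}\quad\text{for every }\Lambda .
\end{equation}
Since $0\le-\log p_\Lambda\le kt$, Hoeffding's inequality shows that $T$ fails with probability $q^{-\Omega(1)}$, uniformly over generic $x$.

\begin{lemma}\label{lem:count}
For each $\Lambda$, the number of pairs $(x,x')$ with $x$ generic and $\Lambda(x,x')=\Lambda$ is $\cO(q^{2k-\rho(\Lambda)})$.
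\end{lemma}

\begin{lemma}\label{lem:match}
Fix a generic $x$ and a competitor $x'$, and let $\Lambda=\Lambda(x,x')$. The probability that $T$ holds and $x'$ matches $x$ is at most
\[
\min\Big\{q^{-h_\Lambda+\sigma/2},\ \big(1-\tfrac1{2k}\big)^\nu\Big\}.
\]
\end{lemma}

We now bound the probability that $x$ is generic, $T$ holds, and some competitor matches $x$. Take a union bound over pairs $(x,x')$, each with weight $q^{-k}$, and group the pairs by $\Lambda$. By Lemmas~\ref{lem:rado}--\ref{lem:match}, a subspace with $\rho<k$ contributes
\[
\cO\big(q^{k-\rho}\,q^{-h_\Lambda+\sigma/2}\big)=\cO(q^{-\sigma/2}).
\]
A subspace with $\rho=k$ contributes $\cO((1-\frac1{2k})^\nu)$. There are $\cO(1)$ subspaces. Hence $x$ has a matching competitor with probability $q^{-\Omega(1)}$.

Conditioning on the $\beta_c$ forming a basis, and on the $x_i$ being distinct and nonzero, increases this probability by a bounded factor. The average of $\amb_k(\bH_t^B)$ over $B$ is therefore $q^{-\Omega(1)}$, and Markov's inequality gives part (a).

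\emph{Part (b).} By Lemma~\ref{lem:phi}, there is $\eta>0$ with $t(\phi(k)+\eta)<k$. Draw $k$ independent uniform columns, which are distinct with probability $1-o(1)$. Let $(Y_1,\dots,Y_R)$ be their integer sum. By \eqref{eq:weil}, the law of any two different coordinates $(Y_c,Y_{c'})$ is within $\cO(q^{-1/2})$, in total variation, of that of two independent binomials.

Let $b$ be the binomial $(k,\frac12)$ mass function. It follows that $-\sum_c\log b(Y_c)$ has mean $R\phi(k)+o(1)$ and variance $\cO(R)$. By Chebyshev's inequality, with probability $1-o(1)$ the sum lies in the set
\[
\Big\{y:\ \prod_cb(y_c)\ge2^{-R(\phi(k)+\eta)}\Big\}.
\]
This set has at most $q^{t(\phi(k)+\eta)}=o\big(\binom nk\big)$ elements, and a decoder is correct on at most one $k$-set for each of them. \qed

\subsection{Proof of Theorem~\ref{thm:every}}
Let $\bg(x)\in\{\pm1\}^R$ have coordinates $(-1)^{\Tr f_c(x)}$. Two sets of equal size have the same integer sum exactly when their sums of $\bg$ agree. For a random tuple $W$ with values in $(\F_q^*)^a$, define its \emph{deficiency}
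\[
D(W)=a\log n-\Ent(W)\ge0 .
\]
The deficiency of a sub-tuple is at most that of the whole tuple. The following lemma says that correlated columns force a deficiency.

\begin{lemma}\label{lem:pair}
Let $(W,W')$ be any random pair in $(\F_q^*)^2$, and let $|s|\le(\ln2)/t$. Then
\begin{multline*}
s\,\E\langle\bg(W),\bg(W')\rangle\\
\le(\ln2)D(W,W')+\tfrac12s^2R+\ln(1+4t^2).
\end{multline*}
\end{lemma}

Fix a small $\delta>0$, with $\sqrt\delta\le(\ln 2)/t$. Suppose that $\amb_k(\bH)>q^{-\delta}$ for some matrices $\bH$ with arbitrarily large $\nu$. Below, $\cO(\cdot)$ has constants depending only on $t$, and $o(\nu)$ refers to $\nu\to\infty$ with $\delta$ fixed.

\emph{Step 1: two nearly uniform tuples with equal sums.} Group the ambiguous $k$-sets by their sums, and permute each group cyclically. This gives a permutation $\pi$ of the ambiguous sets that preserves sums and has no fixed point. For some $h\le k$, at least a fraction $1/k$ of these sets $A$ satisfy $|A\setminus\pi(A)|=h$. Choose $A$ uniformly among those sets. List $A\setminus\pi(A)$ and $\pi(A)\setminus A$ in independent uniformly random orders as $X=(X_1,\dots,X_h)$ and $X'=(X'_1,\dots,X'_h)$.

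These $2h$ elements are distinct, and
\begin{equation}\label{eq:equal}
\sum_{i=1}^h\bg(X_i)=\sum_{i=1}^h\bg(X'_i).
\end{equation}
The corresponding columns sum to zero modulo $2$, so $h>t$ by the BCH bound. An $h$-set lies in at most $n^{k-h}$ sets of size $k$, and $\pi$ is injective. Hence each value of $X$, and each value of $X'$, has probability $\cO(q^\delta n^{-h})$. We obtain
\begin{equation}\label{eq:near}
D(X),\ D(X')\le\Delta,\qquad \Delta=\delta\nu+\cO(1).
\end{equation}

\emph{Step 2: each cross pair is deficient.} Apply Lemma~\ref{lem:pair} to $(X_1,X_2)$ with $s=-\sqrt\delta$. By \eqref{eq:near},
\[
\E\langle\bg(X_1),\bg(X_2)\rangle\ge-\cO(\sqrt\delta)\nu-o(\nu).
\]
All pairs $(X_i,X'_j)$ have the same law, so \eqref{eq:equal} gives
\begin{align*}
\E\langle\bg(X_1),\bg(X'_1)\rangle&=\frac1{h^2}\,\E\Big\|\sum_i\bg(X_i)\Big\|^2\\
&\ge\frac Rh-\cO(\sqrt\delta)\nu-o(\nu).
\end{align*}
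Now apply Lemma~\ref{lem:pair} to $(X_1,X'_1)$ with $s=(\ln2)/t$. This yields
\begin{equation}\label{eq:cross}
D(X_1,X'_1)\ge\Big(\frac1h-\frac{\ln2}{2t}-\cO(\sqrt\delta)\Big)\nu-o(\nu).
\end{equation}

\emph{Step 3: the deficiencies add up.} Let $a=\lfloor h-t/2\rfloor$ and $b=\lceil h-t/2\rceil$. Write $X_{\le a}$ and $X'_{\le b}$ for the initial sub-tuples of these lengths. For any random variable $W$, subadditivity of conditional entropy and \eqref{eq:near} give
\begin{align*}
I(W;X'_{\le b})&\ge b\log n-\Delta-\sum_{j\le b}\Ent(X'_j\mid W)\\
&\ge\sum_{j\le b}I(W;X'_j)-\Delta .
\end{align*}
The same inequality holds for $X_{\le a}$. Also, $I(X_i;X'_j)\ge D(X_i,X'_j)-2\Delta$. Applying the inequality first to $X'_{\le b}$ and then to $X_{\le a}$, we find
\begin{equation}\label{eq:lower}
\begin{split}
D(X_{\le a},X'_{\le b})&\ge I(X_{\le a};X'_{\le b})\\
&\ge ab\,D(X_1,X'_1)-\cO(\Delta).
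\end{split}
\end{equation}

\emph{Step 4: the code limits the total.} The tuple $(X_{\le a},X'_{\le b})$ contains $2h-t$ of the $2h$ elements. The other $t$ elements have the same syndrome as these, so the BCH bound determines them as a set. Therefore
\[
h\log n-\Delta\le\Ent(X,X')\le\Ent(X_{\le a},X'_{\le b})+\log t!,
\]
which means that
\begin{equation}\label{eq:upper}
D(X_{\le a},X'_{\le b})\le(h-t)\nu+\Delta+\cO(1).
\end{equation}

Combine \eqref{eq:cross}, \eqref{eq:lower}, and \eqref{eq:upper}, divide by $\nu$, and let $\nu\to\infty$ along a subsequence on which $h$ is constant. The result is
\[
ab\Big(\frac1h-\frac{\ln2}{2t}\Big)\le h-t+\cO(\sqrt\delta).
\]
There are finitely many possible $h$. For small enough $\delta$, this contradicts the next lemma and proves the theorem.

\begin{lemma}\label{lem:num}
For integers $t\ge4$ and $t<h\le5t/4$, and $a,b$ as above, $ab\big(\frac1h-\frac{\ln2}{2t}\big)>h-t$.
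\end{lemma}

\subsection{Proof of Theorem~\ref{thm:worst}}
\emph{Part (a).} We adapt Prouhet's partition by parity of binary digits~\cite{Pro}. Let $d=w+1$, $e_i=(2t)^i$, and $\epsilon_0=1$. For $\epsilon=(\epsilon_1,\dots,\epsilon_d)\in\{0,1\}^d$, put
\[
x(\epsilon)=\sum_{i=0}^d\epsilon_i\alpha^{e_i}.
\]
These are $2^d$ distinct nonzero elements. Write $j\in J$ as $\sum_{u\in L}2^u$. Since $2^{|L|}-1\le j\le2t-1$, we have $|L|\le w$. In characteristic $2$,
\[
x(\epsilon)^j=\sum_{\tau:L\to\{0,\dots,d\}}\Big(\prod_{u\in L}\epsilon_{\tau(u)}\Big)\alpha^{\sum_{u\in L}2^ue_{\tau(u)}}.
\]
In base $2t$, the $i$-th digit of the exponent is $\sum_{u:\tau(u)=i}2^u$. Thus different maps $\tau$ give different exponents, and all exponents are less than $(2t)^{d+1}\le\nu$.

Each coordinate of $x(\epsilon)^j$ in the basis $B$ is therefore either identically zero or a product of at most $w$ of the $d$ variables $\epsilon_i$. Such a product omits a variable, so its integer sum against $(-1)^{\epsilon_1+\dots+\epsilon_d}$ vanishes. The $2^w$ columns with $\epsilon$ of even weight consequently have the same sum as the $2^w$ columns with $\epsilon$ of odd weight. Adding common columns to both sets gives collisions of larger sizes. Finally, $2^w\le2t$, and $2^w=t+1$ when $t+1$ is a power of two.

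\emph{Part (b).} This is the random-coding argument of~\cite{DR}, with bounded independence in place of full independence. Choose $f_1,\dots,f_R$ independently and uniformly from $\mathcal P$. They form a basis with probability greater than $1/4$. By the BCH bound, the entries within one row are $2t$-wise independent uniform bits. Such a distribution gives every halfspace the same probability as the uniform distribution, up to an error $C_0\log t/\sqrt t$ with $C_0$ absolute~\cite{DGJSV}.

When the $f_c$ form a basis, any collision reduces to two disjoint $h$-sets with $t<h\le k$. The event that one row has equal sums on two such sets is a difference of two halfspaces. Under the uniform distribution its probability is $\binom{2h}h4^{-h}\le t^{-1/2}$. For our rows, its probability is therefore at most $C_1\log t/\sqrt t$ with $C_1$ absolute. The rows are independent, so the probability of any such collision is at most
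\[
k\,q^{2k}\big(C_1\log t/\sqrt t\big)^{t\nu}.
\]
This tends to zero if $C>2\log C_1$. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}
Choose $\lambda<\lambda_k$ so close to $\lambda_k$ that \eqref{eq:tests} gives the stated number of tests. The \emph{pruned graph} is obtained by deleting all non-defective items.

Call a right node \emph{good} if no set of at most $k$ of its defective items is ambiguous. If two $j$-sets have the same sum, so do their unions with any $k-j$ further columns. Hence $\amb_j(\bH)=\cO(\amb_k(\bH))$ for $j\le k$. The order of the items is independent of the layers. Given the pruned graph, the $d$ defective items of a node therefore receive a uniform $d$-subset of its $r\ge n/2$ columns. The node fails to be good with conditional probability $\cO(2^d\amb_k(\bH))$.

We next use density evolution, as in~\cite{KKHNS,RU}. In each layer, the defective items occupy $K$ uniformly random places among $M_0r$, where $K/M_0\to\lambda$ and $r\to\infty$. The neighborhood of a defective item in the pruned graph, to any fixed depth, thus converges in law to a random tree. In this tree each item has two nodes, and each node has $\Poi(\lambda)$ further items. The size of the neighborhood is bounded in probability, so all of its nodes are good with probability $1-o(1)$.

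By Lemma~\ref{lem:node}, a good node is resolved once it has at most $k$ unidentified items. A given defective item therefore survives $j$ rounds with probability at most $p_j+o(1)$, where
\[
p_0=1,\qquad p_{j+1}=\Pr[\Poi(\lambda p_j)\ge k].
\]
This sequence decreases to a fixed point $p$. If $p>0$, then $y=\lambda p$ in \eqref{eq:ck} gives $\lambda\ge\lambda_k$, which is false. Hence $p_j\to0$, and the expected number of defective items left at termination is $o(K)$.

At termination, a node that contains a remaining defective item contains at least $t+1\ge3$ of them, by Lemma~\ref{lem:node}. The following lemma excludes small remainders.

\begin{lemma}\label{lem:stop}
There is $\gamma>0$ such that, with probability tending to one, every nonempty set of at most $\gamma K$ defective items meets some right node in one or two items.
\end{lemma}

By Markov's inequality, fewer than $\gamma K$ items remain with probability tending to one. By Lemma~\ref{lem:stop}, none then remain.

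A node needs to be examined only when its count is at most $k$ and has changed. This happens at most $k$ times at each of the $\cO(K)$ nodes, so Lemma~\ref{lem:node} gives the decoding time. The last assertion follows from Theorems~\ref{thm:generic} and~\ref{thm:every}. \qed

\section{Evaluation of $k^\star(t)$ and $c(k)$}
Table~\ref{tab:k} follows from Lemma~\ref{lem:phi} and the formula
\begin{equation}\label{eq:phi}
\phi(k)=k-2^{-k}\sum_{i=0}^k\binom ki\log\binom ki .
\end{equation}
For example, $\phi(4)\approx2.031$ and $\phi(5)\approx2.198$, so $k^\star(2)=4$. Since $\phi(k)=\frac12\log k+\cO(1)$ as $k\to\infty$~\cite{CW}, we have $k^\star(t)=(\frac12+o(1))t\log t$.

The values $c(3)\approx0.388$, $c(4)\approx0.294$, $c(5)\approx0.239$, and $c(7)\approx0.176$ are given in~\cite{KKHNS}. Numerical minimization in \eqref{eq:ck} gives $c(11)\approx0.118$. Markov's inequality gives $\lambda_k\ge k$ for every $k$, and hence
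\[
t\,c(k^\star(t))\le\frac{2t}{k^\star(t)}=\frac{4+o(1)}{\log t}\qquad(t\to\infty).
\]
With decoding modulo $2$, a small value of $t$ minimizes the number of tests~\cite{KKHNS}. With integer decoding in almost every basis, the leading constant tends to zero as $t$ grows.

\section{Comparison Results}
Table~\ref{tab:cmp} compares the asymptotic constants in front of $K\log\frac NK$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
&$t=2$&$t=3$&$t=4$\\\hline
Modulo 2, regular graph~\cite{KKHNS}&1.19&1.16&1.18\\\hline
Modulo 2, irregular graph~\cite{KKHNS2}&1.05&1.09&--\\\hline
Integers, every basis&--&--&0.96\\\hline
Integers, almost every basis&0.59&0.53&0.47\\\hline
\end{tabular}
\caption{Leading constant in the number of tests.}\label{tab:cmp}
\end{table}

No optimization of the graph can reach the last two rows with decoding modulo $2$. Consider any graph with bounded left degree and $\cO(K)$ right nodes, whether regular, irregular, or coupled. Its node counts take $2^{\cO(K)}$ possible values, and the parities of its other tests take at most $2^m$. A decoder that reads only these quantities needs
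\[
m\ge\log\binom NK-\cO(K)\ge(1-o(1))K\log\frac NK .
\]

The saving in tests costs decoding time. The decoder of~\cite{KKHNS} takes time $\cO(K\log\frac NK)$ for $t\le4$. Ours takes time $N(\log\frac NK)^{\cO(1)}$ when $k=t+1$. This case includes the constant $0.96$ in every basis, and the constant $2c(3)\approx0.78$ in almost every basis. The last row of Table~\ref{tab:cmp} requires polynomial time of higher degree.

All of our results are asymptotic in the code length. We do not know whether every basis attains $k^\star(t)$. In particular, we have not shown a gain in a polynomial basis for $t=2$ or $t=3$.

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:node}]
The true set is always on the list, so a list of size one is correct. If $d\le t$, the syndrome already determines the set. If $d>t$, try each set of $d-t$ columns, subtract it, and decode the remainder modulo $2$. Keep the outcome if it consists of $d$ distinct columns of the node with the required integer sum. This finds every set on the list.

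Each attempt changes the basis of the syndrome, computes a locator polynomial of degree at most $t$, and finds its roots. These steps take time polynomial in $\nu$~\cite{MS,Ber}. A table prepared together with the design converts field elements to column indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $\xi_1,\xi_2,\dots$ be independent uniform bits, and set $\phi(0)=0$. Then $\phi(k)-\phi(k-1)=I(\xi_1;\xi_1+\dots+\xi_k)$, which is nonincreasing by the data-processing inequality. Hence $\phi(k)/k$ is nonincreasing. It starts at $1$ and tends to $0$.

It remains to exclude $t\phi(k)=k$. For $k\le2$ we have $t\phi(k)>k$. For $k\ge3$, one of $\binom k1$ and $\binom k2$ has an odd prime factor. The sum in \eqref{eq:phi} is then the logarithm of an integer that is not a power of two, so $\phi(k)$ is irrational.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rado}]
We use the following form of Rado's theorem~\cite[Sec.~11.2]{Ox}. Given finite sets of vectors $A_1,\dots,A_k$, the largest number of linearly independent vectors that can be chosen, at most one from each set, is
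\[
\min_{I\subseteq\{1,\dots,k\}}\Big(|I|+\dim\operatorname{span}\bigcup_{i\notin I}A_i\Big).
\]
Its use for computing generic ranks is classical~\cite{Lov}. Let $A_i$ consist of the linear functionals $Q\mapsto Q_{ij}$ on $\Lambda$, for $j\in J$, and let $\rho$ be the number above.

(i) Choose independent functionals $Q\mapsto Q_{i,j_i}$ for $i$ in a set $I_0$ of size $\rho$. There are arrays $Q^a\in\Lambda$, for $a\in I_0$, such that $(Q^a_{i,j_i})_{a,i\in I_0}$ is the identity matrix. Every $j\in J$ is odd, so
\[
\partial F_{Q^a}/\partial x_i=\sum_{j\in J}Q^a_{ij}x_i^{j-1}.
\]
The $i$-th column of the Jacobian depends only on $x_i$. By multilinearity, the coefficient of $\prod_{i\in I_0}x_i^{j_i-1}$ in $G_\Lambda$ is $\det(Q^a_{i,j_i})=1$.

(ii) Let $I$ attain the minimum. Then $|I|\le\rho<k$. Deleting the rows in $I$ maps $\Lambda$ onto a space of dimension $\rho-|I|$. Consequently, the values $\langle Q,Z\rangle$ for $Q\in\Lambda$ are determined by the rows of $Z$ in $I$ and $\rho-|I|$ further bits. These values specify the coset $Z+\Lambda^\perp$.

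Given the rows in $I$, the vector $S(Z)$ is a translate of $t$ independent binomial $(k-|I|,\frac12)$ variables. Each further bit lowers its conditional entropy by at most one. Thus
\[
h_\Lambda\ge t\phi(k-|I|)-(\rho-|I|)\ge k-\rho+\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There are at most $q^k$ choices of $x'$ and $q^{k-\rho}$ choices of $(x_i)_{i\notin I_0}$. Each value $F_{Q^a}(x)$ lies in the span of the $(x'_i)^j$, which has at most $2^{kt}$ elements. So there are $\cO(1)$ choices for these values.

After these choices, $(x_i)_{i\in I_0}$ solves $\rho$ polynomial equations of degree less than $2t$ in $\rho$ unknowns. The Jacobian at this solution is $G_\Lambda(x)\ne0$, so the solution is isolated. By B\'ezout's theorem~\cite[Sec.~12.3]{Ful}, such a system has at most $(2t)^\rho$ isolated solutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
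Let $W$ be the $\F_2$-span of the $(x'_i)^j$. Given $Z'_c$, the element $\beta_c$ is uniform on a coset of the trace-dual $W^\perp$. The linear map $\beta_c\mapsto Z_c$ satisfies $\langle Q,Z_c\rangle=\Tr(\beta_cF_Q(x))$. The image of $W^\perp$ under this map therefore has annihilator $\{Q:F_Q(x)\in W\}=\Lambda$. Hence, given $Z'_1,\dots,Z'_\nu$, the arrays $Z_c$ are independent, and each is uniform on a coset of $\Lambda^\perp$.

Let $\theta_c$ be the fraction of the $c$-th coset whose column sums equal $S(Z'_c)$. The conditional probability of a match is $\prod_c\theta_c$. If a match occurs, then $p_\Lambda(Z_c)=\theta_c$ for every $c$. By \eqref{eq:typ}, either $\prod_c\theta_c\le q^{-h_\Lambda+\sigma/2}$, or a match cannot occur together with $T$. This proves the first bound.

For the second bound, consider only $j=1$. A match requires each $\beta_c$ to be a zero of
\[
u(\beta)=\sum_i(-1)^{\Tr(\beta x_i)}-\sum_i(-1)^{\Tr(\beta x'_i)}.
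\]
After cancellation, $u$ is a signed sum of $s$ distinct characters, where $1\le s\le2k$. Thus $\E u^2=s$ and $|u|\le s$, which gives $\Pr[u\ne0]\ge1/s\ge1/(2k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $U,U'$ be independent and uniform on $\F_q^*$. For $L\subseteq\{1,\dots,R\}$, put $\mu_L=\E\prod_{c\in L}g_c(U)$. By \eqref{eq:weil}, $\mu_L^2\le4t^2/q$ when $L$ is nonempty. Since $e^{sz}=\cosh s+z\sinh s$ for $z=\pm1$,
\begin{align*}
\E e^{s\langle\bg(U),\bg(U')\rangle}&=\sum_L(\cosh s)^{R-|L|}(\sinh s)^{|L|}\mu_L^2\\
&\le(\cosh s)^R+\frac{4t^2}qe^{|s|R}\\
&\le(1+4t^2)e^{s^2R/2}.
\end{align*}
The last step uses $e^{|s|R}\le q$. The relative entropy of $(W,W')$ with respect to $(U,U')$ is $(\ln2)D(W,W')$ nats. The lemma now follows from the Gibbs variational inequality $\E_P\psi\le\mathrm{KL}(P\|P_0)+\ln\E_{P_0}e^\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
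Put $\kappa=h/t$ and $f(\kappa)=\frac1{4\kappa}-\frac{\ln2}2(\kappa-\frac12)^2$. Expanding gives
\[
\Big(h-\frac t2\Big)^2\Big(\frac1h-\frac{\ln2}{2t}\Big)-(h-t)=tf(\kappa).
\]
We have $f(\frac54)=\frac15-\frac9{32}\ln2>0$. On $[1,\frac54]$, we have $f'\le-\frac4{25}-\frac{\ln2}2<-\frac12$. If $t$ is even, then $ab=(h-t/2)^2$ and the claim follows.

If $t$ is odd, then $ab=(h-t/2)^2-\frac14$, which lowers the left side by less than $\frac1{4h}<\frac18$. In this case $\kappa\le\frac54-\frac1{4t}$, so $tf(\kappa)>\frac18$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
A set of $u\le\gamma K$ defective items that violates the conclusion has $u\ge3$. In each layer, it lies within some $s=\lfloor u/3\rfloor$ nodes. Take $\gamma$ small enough that $u\le M_0$. For a fixed set and one layer, this has probability at most
\[
\binom{M_0}s\Big(\frac s{M_0}\Big)^u\le e^{u/3}\Big(\frac u{3M_0}\Big)^{2u/3}.
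\]
The two layers are independent, $\binom Ku\le(eK/u)^u$, and $M_0\ge K/\lambda$. The probability that some violating set exists is therefore at most
\[
\sum_{3\le u\le\gamma K}\Big(C_2(u/K)^{1/3}\Big)^u,\qquad C_2=e^{5/3}(\lambda/3)^{4/3}.
\]
Choose $\gamma$ also to satisfy $C_2\gamma^{1/3}\le\frac12$. Then the $u$-th term is at most $2^{-u}$ and tends to zero for each fixed $u$. The sum tends to zero by dominated convergence.
\end{proof}
\end{document}
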